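# Robust Linear Regression: Minimax Risk in Polynomial Time for Every Moment Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakshi and Prasad describe two noise models for outlier-robust regression by polynomial inequalities between moments. For each, they find a sum-of-squares proof that gives the optimal rate up to constants. We ask whether any choice of such inequalities separates efficient estimators from unrestricted ones, even by a constant factor.

We show that none does. Fix any model defined by certifiable inequalities between directional moments of the covariates and the noise, any corruption level below the model's degeneracy threshold, and any $\delta>0$. Then a polynomial-time estimator comes within $\delta$ of the exact dimension-free minimax risk. For the models of Bakshi and Prasad and for the Gaussian linear model, this covers every corruption level at which the risk is finite.

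The proof turns a statistical statement in constant dimension into an algorithm in every dimension. It rests on the fact that a product of pseudo-distributions behaves like a true distribution at each data point, even after a reweighting that correlates its factors.

## 1 Introduction

Efficient estimators for regression with adversarial outliers are usually designed one model at a time. One first proves that members of the model that are close in total variation have close regression vectors. One then rewrites the proof as a chain of low-degree sum-of-squares (SoS) inequalities.

Klivans, Kothari and Meka [KKM18] did this for certifiably $k$-hypercontractive distributions. Bakshi and Prasad [BP21] obtained relative excess error $O(\epsilon^{2-4/k})$ for this class (see also [ZJS20]). They also showed that one more inequality, *negatively correlated moments*, improves the error to $O(\epsilon^{2-2/k})$.

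That inequality is one polynomial consequence of independence between the noise and the covariates, and there are infinitely many others. Each choice defines a new model and appears to need a new proof. These proofs also lose constants, and at a fixed corruption level the constant is the whole guarantee. This suggests the following question.

> *Is there any collection of moment inequalities between the covariates and the noise for which polynomial running time costs accuracy, even by a constant factor?*

We show that there is not, as long as the inequalities are certifiable in the usual sense and the corruption level is below the point where the model becomes degenerate.

### 1.1 Our Results

Let $\mathcal D$ be a distribution of $z=(x,y)\in\mathbb R^d\times\mathbb R$ with $S=\mathbb E[zz^\top]\succ0$, and let $\Sigma=\mathbb E[xx^\top]$. Let $\Theta^*$ minimize $\mathrm{err}_{\mathcal D}(t)=\mathbb E(y-\langle t,x\rangle)^2$. The noise is $r=y-\langle\Theta^*,x\rangle$, and $\sigma^2=\mathbb Er^2$. We measure the relative excess error
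$$\mathrm{ex}_{\mathcal D}(t)=\frac{\mathrm{err}_{\mathcal D}(t)}{\mathrm{err}_{\mathcal D}(\Theta^*)}-1=\frac{\|\Sigma^{1/2}(t-\Theta^*)\|^2}{\sigma^2}.$$

**Model 1.1 (Strong contamination).** An adversary inspects i.i.d. samples $z_1^*,\dots,z_n^*$ from $\mathcal D$ and replaces at most $\epsilon n$ of them. The result $z_1,\dots,z_n$ is an *$\epsilon$-corrupted sample*.

For $v\in\mathbb R^d$ and $c\in\mathbb R$, put $U=\langle v,x\rangle$, $R=cr$ and $m_{ab}=\mathbb E[U^aR^b]$. Each $m_{ab}$ is a polynomial in $(v,c)$. An inequality between such polynomials is *certifiable* if the larger side minus the smaller side is a sum of squares.

**Definition 1.2 (Moment model).** A moment model $\mathcal M$ has two parts.

1. *Tail bounds* $m_{ab}\le C_{ab}\,m_{20}^{a/2}m_{02}^{b/2}$, for $(a,b)$ in a set $\mathcal E$ of pairs of nonnegative even integers. The region $\mathcal N=\mathrm{conv}(\mathcal E\cup\{0\})$ must contain $(4,0)$ and $(0,4)$ and be downward closed in the quadrant. Its integer points are called *admissible*. Those in $\vartheta\mathcal N$ for some $\vartheta<1$ are called *interior*.
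2. At most countably many *side conditions* $\mathbb E\,\Psi(U,R)\le p(m)$. Here $\Psi$ is a sum of squares, possibly zero, whose monomials have admissible exponents, and $p$ is any polynomial in the interior moments.

Tail bounds also have the second form, and we call both kinds *conditions*. The class $\mathcal M_d$ consists of all $\mathcal D$ on $\mathbb R^d\times\mathbb R$ with $S\succ0$ for which every condition is certifiable.

An equation between interior moments is a pair of conditions, and it is certifiable whenever it is true. In the following examples, $k\ge4$ is even, $C\ge k-1$, and the unspecified constants $C_{ab}$ exceed their Gaussian values.

- $\mathcal H$ is certifiable hypercontractivity of $z$. Its conditions are $\mathbb E(U+R)^{2j}\le C^j(m_{20}+m_{02})^j$ for $j\le k/2$, with the implied tail bounds at $(2j,0)$ and $(0,2j)$.
- $\mathcal H^{\rm ncm}$ adds tail bounds at $(2j,2j)$ for $j\le k/2$. These are the certifiable negatively correlated moments of [BP21].
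- $\mathcal H^{\rm quad}$ adds to $\mathcal H$ only a tail bound at $(2,k)$.
- The *Gaussian model* sets every $m_{ab}$ to its value for independent centered Gaussians of variances $m_{20}$ and $m_{02}$.
- Subgaussian tail bounds of all orders, with the equations $m_{ab}=m_{a0}m_{0b}$, describe certifiably subgaussian covariates with exactly independent subgaussian noise.

**Definition 1.3 (Minimax risk and threshold).** Let
$$\mathfrak R_N(\epsilon)=\sup_{d\le N}\ \sup_{\mathcal P}\ \inf_{t\in\mathbb R^d}\ \sup\{\mathrm{ex}_{\mathcal D}(t):\mathcal D\in\mathcal M_d,\ d_{\rm TV}(\mathcal D,\mathcal P)\le\epsilon\},$$
where $\mathcal P$ ranges over all distributions on $\mathbb R^{d+1}$ and $\sup\emptyset=0$. The *minimax risk* is $\mathfrak R(\epsilon)=\sup_N\mathfrak R_N(\epsilon)$. The *degeneracy threshold* is
$$\epsilon^*=\tfrac12\inf\{\Pr_{\mathcal D}[\langle v,z\rangle\ne0]: d\ge0,\ \mathcal D\in\mathcal M_d,\ v\ne0\}.$$

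Thus $\mathfrak R(\epsilon)$ is the best dimension-free guarantee available with unlimited samples and time.

**Theorem 1.4 (Minimax risk in polynomial time; Theorems 5.1 and 6.1, informal).** *For every moment model, every $\epsilon<\epsilon^*$ and every $\delta>0$, some estimator with polynomial sample size and running time has excess error at most $\mathfrak R(\epsilon)+\delta$ with high probability. It tolerates a corruption level slightly above $\epsilon$. No estimator that does so can guarantee error below $\mathfrak R(\epsilon)$.*

In particular, any upper bound on the minimax risk, however it is proved, is attained up to $\delta$ by an efficient estimator. The order of the risk can be read from the polygon $\mathcal N$.

**Theorem 1.5 (Rates; Theorem 6.2, informal).** *Suppose that $\mathcal E$ is finite and that Gaussians satisfy the model with room to spare. Then $\mathfrak R(\epsilon)\asymp\epsilon^{2-2/k^\star}$ as $\epsilon\to0$, where $k^\star=\max\{s:(s,s)\in\mathcal N\}$.*

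| Model | Earlier efficient bound, small $\epsilon$ | Order of $\mathfrak R(\epsilon)$ | $\epsilon^*$ |
|---|---|---|---|
| $\mathcal H$ | $O(\epsilon^{2-4/k})$ [BP21, ZJS20] | $\epsilon^{2-4/k}$ | $\frac12C^{-k/(k-2)}$ |
| $\mathcal H^{\rm quad}$ | $O(\epsilon^{2-4/k})$ [BP21, ZJS20] | $\epsilon^{2-4/k+4/k^2}$ | $\frac12C^{-k/(k-2)}$ |
| $\mathcal H^{\rm ncm}$ | $O(\epsilon^{2-2/k})$ [BP21] | $\epsilon^{2-2/k}$ | $\frac12C^{-k/(k-2)}$ |
| Gaussian | $O(\epsilon^2\log^2(1/\epsilon))$ [DKS19] | $\epsilon^2$ | $1/2$ |

In every row we attain $\mathfrak R(\epsilon)+\delta$ for all $\epsilon<\epsilon^*$, and $\mathfrak R(\epsilon^*)=\infty$.

**Remark 1.6.** The formal algorithmic theorem of [BP21] assumes that negatively correlated moments are certifiable. Suppose a member of $\mathcal H$ has this property without a certificate. Hölder's inequality then gives a tail bound at $(2,k)$, which is quadratic in $v$ and hence certifiable. So the second row applies. For $k=4$ it improves the error from $\epsilon$ to $\epsilon^{5/4}$.

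**Application to Gaussian covariates.** The exact risk cannot be found by comparing two distributions at a time. In the Gaussian model, as $\epsilon\to0$, the sharpest pairwise identifiability bound is $4\pi^2\epsilon^2$, and the two-point lower bound is $\pi^2\epsilon^2$. The risk that we attain lies between $\frac43\pi^2\epsilon^2$ and $2\pi^2\epsilon^2$ (Theorem 6.4).

**Remark 1.7 (Limitations).** The exponent of our running time depends on $\mathcal M$, $\epsilon$ and $\delta$. It comes from compactness and we give no bound on it, whereas the earlier algorithms in the table have exponents independent of $\epsilon$. Our algorithm has one polynomial identity built into it, which depends on these three parameters but not on $d$. We do not give a closed form for $\mathfrak R$.

### 1.2 Related Work

**Sharp guarantees.** Minimax bias is a classical subject [DL88, MYZ89]. Gupta, Hopkins and Price [GHP24] found the optimal leading constant for robust mean estimation under bounded covariance, in the population limit. They showed that the loss from Jung's theorem is necessary there. Chen, Sridharan and Steurer [CSS24] gave efficient mean estimators that are optimal up to constant factors for all $\epsilon<1/2$. These results concern particular models.

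**Sum-of-squares estimators.** We use the framework of [HL18, KSS18, KKM18] and the gradient constraint of [BP21]. Kothari, Manohar and Zhang [KMZ22] showed that parts of an analysis can take place outside the proof system. Appendix A proves a form of the certifiable anti-concentration of [KKK19, RY20]. Moment certificates exist for all subgaussian [DHPT24] and log-concave [Sto26] distributions. See [HT26] for results without them.

**Universal algorithms.** Theorem 1.4 is in the spirit of Raghavendra's theorem [Rag08], in which a generic relaxation is optimal although its value is unknown. Our matching lower bound is statistical and needs no complexity assumption. Positivstellensätze for polynomials in moments, with a fixed number of variables, appear in [KMV23].

Answering each iterate by means of a product distribution resembles the method of Papadimitriou and Roughgarden [PR08]. Our outer loop is online gradient ascent [Zin03], which [KSTV26] also use to reach an information-theoretic limit in robust learning.

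## 2 Technical Overview

**Many candidates instead of two.** Take $N$ candidate explanations of the data, with regression vectors $\Theta_1,\dots,\Theta_N$, and a current estimate $t$. Replace $x$ by the $N$ numbers $u_j=\langle\Theta_j-t,x\rangle$. Moment models are closed under linear maps, so this produces an $N$-dimensional instance, whose risk is at most $\mathfrak R_N(\epsilon)$. This statement concerns a compact set of moment sequences that does not depend on $d$. Putinar's theorem turns it into one polynomial identity.

**Pseudo-candidates.** We apply the identity to $N$ independent copies of a pseudo-distribution. Its axioms include $f(u)\ge0$ for nonnegative polynomials $f$ that need not be sums of squares. Moreover, its multipliers correlate the copies. At a fixed data point, however, $u_j$ depends only on the $j$-th copy. The $u_j$ therefore act as commuting symmetric matrices, and the spectral theorem gives the inequality we need.

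**One true copy suffices.** The adversary may delete points, and we cannot guarantee that a pseudo-candidate's account of the deleted points comes from a measure. We therefore do not impose the axioms as constraints. We assign each axiom to one copy and check that it holds when that copy is the truth. Averaging out the other copies gives a polynomial that is nonnegative at the truth. Online gradient ascent combines these polynomials into an estimator.

## 3 Preliminaries

A *constant* depends only on $\mathcal M$, $\epsilon$ and $\delta$. Invertible maps $(x,y)\mapsto(Ax,\,ay+\langle b,x\rangle)$ preserve $\mathcal M_d$ and, after the corresponding change of $t$, the excess error.

**Functionals and measures.** Fix $N$. Let $\mathcal V$ be the span of the monomials $u^\alpha r^b$ on $\mathbb R^N\times\mathbb R$ with $(|\alpha|,b)$ admissible. Apply the weighted AM–GM inequality to $\max_l|u_l|$ and $|r|$. It shows that each such monomial is bounded in absolute value by a polynomial
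$$\Phi=1+\|u\|^2+r^2+\sum_{(a,b)\in\mathcal E'}\sum_{l}u_l^ar^b\in\mathcal V,\qquad\mathcal E'\subseteq\mathcal E\text{ finite}.\tag{1}$$
Each interior monomial is bounded by some $\Phi^\vartheta$ with $\vartheta<1$, so it is $o(\Phi)$ at infinity. All monomials of degree at most two are interior.

A linear functional is *positive* if it is nonnegative on every pointwise nonnegative function in its domain.

**Fact 3.1.** *Let $\mathcal W\ni1$ be a space of polynomials, each bounded in absolute value by a member of $\mathcal W$. Let $L$ be positive on $\mathcal W$. Then some finite measure $\nu$ satisfies $\int f\,d\nu\le L(f)$ for all nonnegative $f\in\mathcal W$. Moreover, $\int f\,d\nu=L(f)$ whenever $f\in\mathcal W$ is $o(g)$ at infinity for some nonnegative $g\in\mathcal W$.*

*Proof.* By M. Riesz's extension theorem, $L$ extends positively to all continuous functions dominated by members of $\mathcal W$. Let $\nu$ represent its restriction to compactly supported functions. Take cutoffs $\varphi_i\uparrow1$ equal to $1$ on the ball of radius $i$. For $f\ge0$ we have $\int\varphi_if\,d\nu=L(\varphi_if)\le L(f)$. For $f=o(g)$ we have $|L((1-\varphi_i)f)|\le o(1)L(g)$. ∎

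Let $Q$ be a functional on $\mathcal V$ and $(\Psi,p)$ a condition. For $\lambda\in\mathbb R^N$ define
$$\Delta_Q(\lambda,c)=p(m)-Q\big(\Psi(\langle\lambda,u\rangle,cr)\big),\qquad m_{ab}=Q\big(\langle\lambda,u\rangle^a(cr)^b\big).$$
Let $2h$ bound the formal degrees of both terms. Let $\Lambda$ be a functional on polynomials in $(\lambda,c)$ of degree at most $2h$ that is nonnegative on squares. We call $\Lambda(\Delta_Q)\ge0$ a *model inequality*. It is a polynomial inequality in finitely many values of $Q$.

**Lemma 3.2.** *Suppose $Q$ satisfies all model inequalities. Let $\nu$ be a measure that agrees with $Q$ on interior monomials and is at most $Q$ on nonnegative members of $\mathcal V$. Then every $\Delta_\nu$ is a sum of squares.*

*Proof.* The polynomial $f(u,r)=\Lambda\big(\Psi(\langle\lambda,u\rangle,cr)\big)$ is a nonnegative member of $\mathcal V$. Hence $\Lambda(\Delta_\nu)=\Lambda(\Delta_Q)+(Q-\nu)(f)\ge0$ for every $\Lambda$. The cone of sums of squares of degree at most $2h$ is closed, so it contains $\Delta_\nu$. ∎

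**Good samples.** Fix constants $k_0\ge2$ and $\gamma_0\in(0,1)$. Let $\zeta=(\Sigma^{-1/2}x,r/\sigma)$, and let $\chi$ be the indicator of $\|\zeta\|^2\le(d+1)/\gamma_0$. The uncorrupted sample is *good* if
$$\Big\|\frac1n\sum_i\chi_i\zeta_i^{\otimes j}-\mathbb E[\chi\zeta^{\otimes j}]\Big\|_F\le\gamma_0\qquad(0\le j\le k_0).$$
By Chebyshev's inequality, this fails with probability at most $(k_0+1)((d+1)/\gamma_0)^{k_0}/(n\gamma_0^2)$. Goodness is invariant under the coordinate changes above. "Good enough" means good for sufficiently large $k_0$ and small $\gamma_0$.

Let $w_i^*=1$ if the $i$-th point is unmodified and $\chi_i=1$, and let $w_i^*=0$ otherwise. If a good sample is $(\epsilon+\gamma_0)$-corrupted, then
$$\frac1n\sum_iw_i^*\ge1-\epsilon-3\gamma_0,\qquad\frac1n\sum_iw_i^*z_iz_i^\top\preceq2S.\tag{2}$$

### 3.1 SoS Background

Variables named $w_i$ are Boolean, meaning that we work modulo $w_i^2=w_i$. A *pseudo-expectation* of degree $2\ell$ is a linear functional $\mu$ on polynomials of degree at most $2\ell$ with $\mu(1)=1$ and $\mu(q^2)\ge0$. It *satisfies* $g\ge0$ if $\mu(q^2g)\ge0$ whenever $2\deg q+\deg g\le2\ell$. Evaluation at a point is an example.

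A *product* $\mu=\mu_1\otimes\dots\otimes\mu_N$ acts on polynomials in $N$ disjoint blocks of variables. Kronecker products of positive semidefinite matrices are positive semidefinite. So a product is nonnegative on squares and satisfies the constraints of each factor.

We write $g\ge_\mu0$ if $\mu(q^2g)\ge0$ for every $q$ of degree at most $\ell-O(1)$ in each block. In each use, the $O(1)$ is independent of $n$, $d$ and $\ell$. The relation is preserved by addition and by multiplication with sums of squares of bounded degree.

Putinar's theorem [Put93] states the following. Let $g_1,\dots,g_m$ be polynomials in finitely many variables that include an upper and a lower bound on each variable. Then every polynomial that is strictly positive on $\{g_1\ge0,\dots,g_m\ge0\}$ equals $P_0+\sum_iP_ig_i$ for some sums of squares $P_i$.

**Lemma 3.3.** *Let $\mathcal G$ be any set of polynomials in countably many variables $\xi_i$. Suppose it contains $C_i\pm\xi_i$ for each $i$, with $C_i>0$. If a polynomial $F$ is strictly positive on the compact set $Z=\{\xi:g(\xi)\ge0\text{ for all }g\in\mathcal G\}$, then*
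$$F=P_0+\sum_{i=1}^mP_i\,(g_i+\gamma)$$
*for some $\gamma>0$, some $g_1,\dots,g_m\in\mathcal G$ and sums of squares $P_i$.*

*Proof.* Work in the compact space $\prod_i[-C_i-1,C_i+1]$. The closed sets $\{F\le0\}$ and $\{g+\gamma\ge0\}$, for $g\in\mathcal G$ and $0<\gamma\le1$, have empty intersection. So finitely many of them do. Take the smallest $\gamma$ among these, add the bounds on the variables that occur, and apply Putinar's theorem. ∎

## 4 Robust Certifiability in Constant Dimension

### 4.1 Inequalities that Products Satisfy

**Lemma 4.1 (Products are locally real).** *Let $\mu$ be a product, and let $u_j$ be an affine function of the $j$-th block. If the polynomial $f$ is nonnegative on $\mathbb R^N$, then $f(u_1,\dots,u_N)\ge_\mu0$.*

*Proof.* Give the polynomials of degree at most $\ell-1$ in block $j$ the form $\langle q,q'\rangle=\mu_j(qq')$. Let $E_j$ be the quotient by its null space. By Cauchy–Schwarz, the form $\mu_j(u_jqq')$ is well defined on $E_j$. It defines a symmetric operator $X_j$, and $X_j[q]=[u_jq]$ when $\deg q\le\ell-2$.

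On $E_1\otimes\dots\otimes E_N$, the operators $X_j$ act on different factors. They can therefore be diagonalized simultaneously, so $f(X_1,\dots,X_N)\succeq0$. If $q$ has degree at most $\ell-1-\deg f$ in each block, then
$$\mu(q^2f(u))=\langle[q],f(X)[q]\rangle\ge0.\qquad∎$$

**Lemma 4.2.** *Let $\mathcal D\in\mathcal M_d$ have $\Sigma\preceq I$ and $\sigma\le1$. Let $\mu$ be a product. Let $\tau_j\in\mathbb R^d$ be affine in block $j$, with $\|\tau_j\|^2\le_\mu B_1$. For $f\in\mathcal V$ put*
$$f[z]=f(\langle\tau_1,x\rangle,\dots,\langle\tau_N,x\rangle,\,y-\langle\Theta^*,x\rangle),\qquad Q(f)=\mathbb E_{\mathcal D}f[z].$$

- *(a) Every model inequality holds in the form $\Lambda(\Delta_Q)\ge_\mu0$.*
- *(b) $\pm Q(f)\le_\mu C_f$.*
- *(c) If $f\ge0$ and $\gamma>0$, then $\frac1n\sum_iw_i^*f[z_i]\le_\mu Q(f)+\gamma$.*
- *(d) If each $W_i$ is a product of at most $N$ Boolean literals, then $\pm\frac1n\sum_iw_i^*W_if[z_i]\le_\mu C_f$.*

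*Here $C_f$ depends only on $f$, $\mathcal M$ and $B_1$. Parts (c) and (d) require the sample to be good enough in terms of these and $\gamma$.*

*Proof.* (a) Substitute $v=\sum_j\lambda_j\tau_j$ into the certificate for $\mathcal D$. This writes $\Delta_Q$ as a sum of squares in $(\lambda,c,\tau)$. Applying $\Lambda$ to one square gives a positive semidefinite quadratic form in its coefficients, which are polynomials in $\tau$. So $\Lambda(\Delta_Q)$ is a sum of squares in $\tau$.

(b) Integrating Lemma 4.1 over $z$ shows that $Q(f)\ge_\mu0$ for $f\ge0$. By (1), it is then enough to bound $Q(u_l^ar^b)$ from above for $(a,b)\in\mathcal E\cup\{(2,0),(0,2)\}$. The certified tail bound, which is trivial for the last two pairs, gives
$$Q(u_l^ar^b)\le_\mu C_{ab}(\tau_l^\top\Sigma\tau_l)^{a/2}\le_\mu C_{ab}B_1^{a/2}.$$

(c) We have
$$Q(f)-\frac1n\sum_iw_i^*f[z_i]=\mathbb E\big[(1-\chi)f[z]\big]+\frac1n\sum_i(\chi_i-w_i^*)f[z_i^*]+e,$$
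where $e$ is the sampling error of $\chi f$. The first two terms on the right are $\ge_\mu0$ by Lemma 4.1.

Since the sample is good, $\Sigma\preceq I$ and $\sigma\le1$, the error $e$ is a fixed linear combination of terms $e'=\langle E,\tau_{l_1}\otimes\dots\otimes\tau_{l_a}\rangle$ with $\|E\|_F\le\gamma_0$. Put $\beta=\gamma_0B_1^{a/2}$. Lagrange's identity gives $e'^2\le_\mu\beta^2$. Hence
$$2\beta(\beta\pm e')=(\beta\pm e')^2+\beta^2-e'^2\ge_\mu0.$$
Taking $\gamma_0$ small proves (c).

(d) Choose $C$ and $\Phi$ as in (1) with $|f|\le C\Phi$. Both $W_i$ and $1-W_i$ equal their own squares. So Lemma 4.1 gives $\pm W_if[z_i]\le_\mu C\Phi[z_i]$. Now apply (c) and (b) to $\Phi$. ∎

### 4.2 One Identity for All Dimensions

Fix constants $B\ge2$ and $N$, and put $B_1=4B^5$. On $\mathbb R^N\times\mathbb R$, with coordinates $(u,y)$, let $r_j=y-u_j$. Let $\mathcal V_j$ be the space $\mathcal V$ with $r=r_j$. For nonempty $J\subseteq[N]$, let $\mathcal V_J=\sum_{j\in J}\mathcal V_j$.

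We define a system whose unknowns are:

- functionals $Q_j$ on $\mathcal V_j$, describing the $j$-th candidate distribution;
- functionals $L_J$ on $\mathcal V_J$, describing the observed points accepted by exactly the candidates in $J$;
- numbers $\rho_j$ and a symmetric $N\times N$ matrix $G$.

Each functional is specified by its values on a basis. We choose the basis of $\mathcal V_J$ from $\bigcup_{j\in J}\mathcal V_j$. Let $H_j$ be the matrix with entries $\rho_jQ_j(u_lu_{l'})$. The axioms *owned by $j$* are the following.

- **(A1)** $L_J$ is positive for every $J\ni j$, and $\sum_{J\ne\emptyset}L_J(1)\le1$.
- **(A2)** $Q_j-\sum_{J\ni j}L_J$ is positive on $\mathcal V_j$. Also $Q_j(1)=1$ and $\sum_{J\ni j}L_J(1)\ge1-\epsilon$.
- **(A3)** $Q_j$ satisfies the model inequalities and the gradient conditions $Q_j(u_lr_j)=0$ for all $l$.
- **(A4)** $\rho_jQ_j(r_j^2)=1$ and $G/B\preceq H_j\preceq BG$.
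- **(A5)** $|\rho_j|\le B$ and $|G_{ll'}|\le B_1$. For basis elements $f\in\mathcal V_j$ and $J\ni j$, the values $Q_j(f)$ and $L_J(f)$ lie in $[-C_f,C_f]$.

Each axiom is a family of polynomial inequalities, with matrix inequalities tested against each vector. Let $Z$ be the solution set. Define
$$\phi(\lambda)=\frac1N\sum_j(\lambda-e_j)^\top H_j(\lambda-e_j)=\phi_0-2\langle\phi_1,\lambda\rangle+\lambda^\top\bar H\lambda.$$

**Lemma 4.3.** *At every point of $Z$, we have $H_j\succeq0$ and $\inf_\lambda\phi(\lambda)\le\mathfrak R_N(\epsilon)$.*

*Proof.* Fact 3.1 gives measures $\nu_J$ for $L_J$ and $\nu_j'$ for $Q_j-\sum_{J\ni j}L_J$. Put $\mathcal D_j=\nu_j'+\sum_{J\ni j}\nu_J$. This measure agrees with $Q_j$ on the interior monomials in $(u,r_j)$, and is at most $Q_j$ on nonnegative members of $\mathcal V_j$.

In particular, $\mathcal D_j$ is a probability distribution. It has $e_j$ as a least-squares solution, with error $1/\rho_j>0$. Hence $H_j\succeq0$, and the excess error of $\lambda$ is $(\lambda-e_j)^\top H_j(\lambda-e_j)$. By Lemma 3.2, all conditions are certifiable for $\mathcal D_j$.

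By (A4), every $H_j$ has the same range as $G$. So every $\mathcal D_j$ is supported on $\mathrm{range}(G)\times\mathbb R$, and on that space it belongs to $\mathcal M_{\mathrm{rank}\,G}$.

Complete $\sum_J\nu_J$ to a probability distribution $\mathcal P$ by adding an atom at the origin. Then $\mathcal P$ and $\mathcal D_j$ share mass at least $1-\epsilon$, so $d_{\rm TV}(\mathcal P,\mathcal D_j)\le\epsilon$. Definition 1.3 gives the claim. ∎

**Theorem 4.4 (Robust certifiability).** *Suppose $\mathfrak R_N(\epsilon)<\infty$. There are a vector $\lambda$ of polynomials in the unknowns, axioms $g_1\ge0,\dots,g_m\ge0$, sums of squares $P_i$ and a constant $\gamma>0$ such that*
$$\mathfrak R_N(\epsilon)+\delta-\phi_0+2\langle\phi_1,\lambda\rangle-\frac1B\lambda^\top G\lambda=P_0+\sum_{i=1}^mP_i\,(g_i+\gamma).\tag{3}$$

*Proof.* The vector $\lambda^{(i)}=(\bar H+I/i)^{-1}\phi_1$ is continuous on $Z$ and minimizes $\phi(\lambda)+\|\lambda\|^2/i$. Consider the subsets of $Z$ on which this minimum is less than $\mathfrak R_N(\epsilon)+\delta$. They are open and increase with $i$, and by Lemma 4.3 they cover $Z$. So one of them equals $Z$.

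By the Stone–Weierstrass theorem, some polynomial vector $\lambda$ therefore satisfies $\phi(\lambda)<\mathfrak R_N(\epsilon)+\delta$ on $Z$. Since $\bar H\succeq G/B$, the left side of (3) is strictly positive on $Z$. Apply Lemma 3.3. ∎

## 5 Robust Regression in Polynomial Time

**Theorem 5.1 (Theorem 1.4 restated).** *Fix a moment model, $0<\epsilon<\epsilon^*$ and $\delta>0$. There are constants $N,K,\gamma_0>0$ and an algorithm with the following guarantee. Let $\mathcal D\in\mathcal M_d$ satisfy $\kappa^{-1}I\preceq S\preceq\kappa I$, and let $0<\eta<1$. Given $\kappa\ge2$ and an $(\epsilon+\gamma_0)$-corrupted sample of size $n\ge(2d/\eta)^K$, the algorithm runs in time $(n\log\kappa)^K$. With probability at least $1-\eta$, its output satisfies*
$$\mathrm{ex}_{\mathcal D}(\hat\Theta)\le\mathfrak R_N(\epsilon)+\delta\le\mathfrak R(\epsilon)+\delta.$$

We count arithmetic operations on real numbers. As is customary, we suppress the exponentially small errors of the ellipsoid method. We prove the bound with $3\delta$ in place of $\delta$, which suffices.

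The first step is proved in Appendix A.

**Lemma 5.2 (Normalization).** *There is a constant $B\ge2$, depending only on $\mathcal M$ and $\epsilon$, with the following property. If the sample is good enough, one can compute in time $(n\log\kappa)^{O(1)}$ a matrix $\hat S$ with $\hat S/B\preceq S\preceq\hat S$.*

A Cholesky factorization gives a coordinate change, of the type in Section 3, that sends $\hat S$ to $I$. We may therefore assume $I/B\preceq S\preceq I$. Then $(1+\|\Theta^*\|^2)/B\le\sigma^2\le1$, so
$$\|\Theta^*\|^2\le B,\qquad I/B\preceq\Sigma/\sigma^2\preceq BI.\tag{4}$$
In particular, the estimate $0$ has excess error at most $B^2$. By Theorem 6.1, this shows that $\mathfrak R(\epsilon)$ is finite.

Points with $\|z_i\|^2>(d+1)/\gamma_0$ have $w_i^*=0$, and we replace them by $0$. Set $N=\lceil4B^8/\delta\rceil$ and fix the identity (3).

**Candidates.** A candidate is a vector of variables $s=(w,\Theta,\rho,(M_{ab}))$. Here $w$ is Boolean and $M_{ab}$ is a symmetric tensor of order $a$ over $\mathbb R^d$. We include $M_{20}$ and the finitely many tensors needed for (3). The *true candidate* $s^*$ is
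$$w=w^*,\qquad\Theta=\Theta^*,\qquad\rho=\sigma^{-2},\qquad M_{ab}=\mathbb E_{\mathcal D}[x^{\otimes a}r^b].$$
Put $A=\rho M_{20}$ and $\mathrm{ex}_t(s)=(\Theta-t)^\top A(\Theta-t)$. Then $\mathrm{ex}_t(s^*)=\mathrm{ex}_{\mathcal D}(t)$.

Given $t\in\mathbb R^d$ and $N$ copies $s^1,\dots,s^N$ of these variables, put $\tau_j=\Theta^j-t$. Substitute for the unknowns of Section 4.2 as follows:
$$\begin{aligned}
Q_j(u^\alpha r_j^b)&=\Big\langle M^j_{|\alpha|,b},\ \bigotimes_l\tau_l^{\otimes\alpha_l}\Big\rangle,\qquad\rho_j=\rho^j,\qquad G_{ll'}=\langle\tau_l,\tau_{l'}\rangle,\\
L_J(f)&=\frac1n\sum_i\prod_{j\in J}w_i^j\prod_{j\notin J}(1-w_i^j)\;f\big(\langle\tau_1,x_i\rangle,\dots,\langle\tau_N,x_i\rangle,\,y_i-\langle t,x_i\rangle\big).
\end{aligned}\tag{5}$$
In the second line, $f$ is written in the coordinates $(u,y)$. This turns (3) into an identity of constant degree in $s^1,\dots,s^N$.

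**The relaxation.** The tail bounds give a known $\beta=n^{O(1)}$ with $\|s^*\|^2\le\beta/2$, and we take $\beta\ge10n$. For a large constant $\ell$, let $\mathcal K$ be the set of degree-$2\ell$ pseudo-expectations in $s$ that satisfy $\|\Theta\|^2\le B$ and $\|s\|^2\le\beta$, and for which
$$\mu(A)\succeq I/B,\qquad\mu(A^2)\preceq B^2I,\qquad\mu(\|A\Theta\|^2)\le B^3.$$
This is a strictly feasible semidefinite region of polynomial dimension and diameter. By (4), it contains evaluation at $s^*$.

For $\mu\in\mathcal K$, let $t_\mu=\mu(A)^{-1}\mu(A\Theta)$, so that $\|t_\mu\|^2\le B^5$. Make the substitution (5) with $t=t_\mu$.

Now take each term $P_i(g_i+\gamma)$ of (3). Apply $\mu$ to every block except that of the owner of $g_i$, and rename the remaining block $s$. Let $\mathrm{cut}_\mu(s)$ be the sum of the resulting polynomials, and put
$$h_\mu=\mathrm{ex}_{t_\mu}+\mathrm{cut}_\mu.$$

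We identify polynomials with their coefficient vectors, and pseudo-expectations with their moment vectors. Let $\Gamma=n^{O(1)}$ bound both the diameter of $\mathcal K$ and every $\|h_\mu\|$.

> **Algorithm 5.3 (Minimax robust regression).**
>
> **Input:** A corrupted sample.
>
> **Operation:**
> 1. Normalize the sample as above. Choose any $\mu_1\in\mathcal K$ and set $T=\lceil\Gamma^4/\delta^2\rceil$.
> 2. For $i=1,\dots,T$, let $\mu_{i+1}$ be the Euclidean projection of $\mu_i+h_{\mu_i}/\sqrt T$ onto $\mathcal K$.
>
> **Output:** $\hat\Theta=\frac1T\sum_{i\le T}t_{\mu_i}$, mapped back to the original coordinates.

### 5.1 Analysis

**Lemma 5.4 (Soundness).** *If the sample is good enough, then $\mathrm{cut}_\mu(s^*)\ge0$ for every $\mu\in\mathcal K$.*

*Proof.* Let $g_i$ be owned by $j$. Let $\mu'$ be the product whose $j$-th factor is evaluation at $s^*$ and whose other factors are $\mu$. Since $P_i$ is a sum of squares of constant degree, it suffices to show that $g_i+\gamma\ge_{\mu'}0$.

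For every $l$,
$$\|\tau_l\|^2\le_{\mu'}2\|\Theta^l\|^2+2\|t_\mu\|^2\le_{\mu'}B_1.$$
So Lemma 4.2 applies. With $s^j=s^*$, the functional $Q_j$ is the functional $Q$ of that lemma. Also $\sum_{J\ni j}L_J(f)=\frac1n\sum_iw_i^*f[z_i]$ for $f\in\mathcal V_j$. We check the axioms in turn.

- (A1) follows from Lemma 4.1. The Boolean weights in (5) equal their own squares, and they sum to $1$ when $J=\emptyset$ is included.
- (A2) follows from Lemma 4.2(c) and from (2), provided $3\gamma_0\le\gamma$.
- (A3) follows from Lemma 4.2(a) and $\mathbb E[xr]=0$.
- The equation in (A4) holds by the definition of $s^*$. By (4), each matrix inequality tested against a vector is a positive semidefinite quadratic form in a linear combination of the $\tau_l$.
- (A5) follows from Lemma 4.2(b) and (d), the bound on $\|\tau_l\|^2$, and $\sigma^{-2}\le B$.

Only finitely many axioms occur in (3). So one choice of the constants $k_0$, $\gamma_0$ and $\ell$ works for all of them and for Lemma 5.2. ∎

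**Lemma 5.5 (Rounding).** *Every $\mu\in\mathcal K$ satisfies $\mu(h_\mu)\le\mathfrak R_N(\epsilon)+2\delta$.*

*Proof.* Write $t=t_\mu$ and $\bar g=\frac1N\sum_jA^j\tau_j$. Under (5),
$$\phi_0=\frac1N\sum_j\mathrm{ex}_t(s^j),\qquad(\phi_1)_l=\langle\tau_l,\bar g\rangle.$$
With $\bar\tau=\sum_l\lambda_l\tau_l$, it follows that
$$2\langle\phi_1,\lambda\rangle-\frac1B\lambda^\top G\lambda=B\|\bar g\|^2-\frac1B\|B\bar g-\bar\tau\|^2.$$
Apply $\mu^{\otimes N}$ to (3), and drop $P_0$ and the last square above. This gives
$$\mu(\mathrm{cut}_\mu)\le\mathfrak R_N(\epsilon)+\delta-\mu(\mathrm{ex}_t)+B\,\mu^{\otimes N}(\|\bar g\|^2).$$
The choice of $t$ makes $\mu(A(\Theta-t))=0$, so the cross terms in $\|\bar g\|^2$ vanish. Therefore
$$\mu^{\otimes N}(\|\bar g\|^2)=\frac1N\mu(\|A(\Theta-t)\|^2)\le\frac{2B^3+2B^2\|t\|^2}{N}\le\frac{4B^7}N\le\frac\delta B.\qquad∎$$

*Proof of Theorem 5.1.* For large $K$, the sample is good enough with probability at least $1-\eta$. Let $\mu^*\in\mathcal K$ be evaluation at $s^*$. Projection does not increase the distance to $\mu^*$, so
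$$\|\mu_{i+1}-\mu^*\|^2\le\|\mu_i-\mu^*\|^2+\frac2{\sqrt T}\big(\mu_i(h_{\mu_i})-h_{\mu_i}(s^*)\big)+\frac{\Gamma^2}T.$$
Now use convexity of $\mathrm{ex}_{\mathcal D}$ with Lemma 5.4, then the sum of these inequalities over $i$, and finally Lemma 5.5:
$$\mathrm{ex}_{\mathcal D}(\hat\Theta)\le\frac1T\sum_ih_{\mu_i}(s^*)\le\frac1T\sum_i\mu_i(h_{\mu_i})+\frac{\Gamma^2}{\sqrt T}\le\mathfrak R_N(\epsilon)+3\delta.$$
Each of the $n^{O(1)}$ rounds expands polynomials of constant degree in $n^{O(1)}$ variables and solves one convex program of polynomial size. ∎

## 6 Lower Bounds

### 6.1 Optimality in Every Model

**Theorem 6.1.** *Let $0\le R'<\mathfrak R(\epsilon)$ and $\gamma>0$. There are $d$ and $\mathcal D_1,\dots,\mathcal D_m\in\mathcal M_d$ such that the following holds for all large $n$. For every estimator, possibly randomized, some $\mathcal D_j$ and some $(\epsilon+\gamma)$-corruption force excess error above $R'$ with probability at least $1/(2m)$.*

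*Proof.* Choose $d$ and $\mathcal P$ whose value in Definition 1.3 exceeds $R'$. Consider the compact sets $\{t:\mathrm{ex}_{\mathcal D}(t)\le R'\}$, for $\mathcal D\in\mathcal M_d$ within $\epsilon$ of $\mathcal P$. They have empty intersection, so finitely many of them do, say those of $\mathcal D_1,\dots,\mathcal D_m$. On samples from $\mathcal P$, the estimator misses one of these sets with probability at least $1/m$.

A maximal coupling turns samples from the corresponding $\mathcal D_j$ into samples from $\mathcal P$. It changes more than $(\epsilon+\gamma)n$ points with probability at most $e^{-2\gamma^2n}$. ∎

### 6.2 The Rate and the Threshold

Call a model with finite $\mathcal E$ *roomy* if the following holds for some $\eta>0$. The class $\mathcal M_1$ contains every distribution for which $(x,r)$ has the interior moments of $N(0,I_2)$ and has all other admissible moments within $\eta$ of their Gaussian values.

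The three hypercontractive models are roomy. Indeed, Gaussians satisfy their conditions with smaller constants, and nonnegative binary forms are sums of squares. The values of $k^\star$ are $k/2$ for $\mathcal H$, $k^2/(2k-2)$ for $\mathcal H^{\rm quad}$, and $k$ for $\mathcal H^{\rm ncm}$.

**Theorem 6.2 (Theorem 1.5 restated).** *In a roomy model, $\mathfrak R(\epsilon)\asymp\epsilon^{2-2/k^\star}$ as $\epsilon\to0$.*

*Proof. Upper bound.* We follow the argument of [BP21]. Let $\mathcal D,\mathcal D'\in\mathcal M_d$ be within $2\epsilon$ of each other. Write $\mathcal D-\mathcal D'=\nu-\nu'$, where $\nu\le\mathcal D$ and $\nu'\le\mathcal D'$ have mass at most $2\epsilon$. Let $r,r'$ be their noises, so that $u=r'-r$ is linear in $x$. The gradient conditions give
$$\mathbb E_{\mathcal D}u^2=\mathbb E_{\mathcal D}[ur']-\mathbb E_{\mathcal D'}[ur']=\int u^2\,d\nu+\int ur\,d\nu-\int ur'\,d\nu'.$$

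Fourth moments give $\int u^2\,d\nu\le O(\sqrt\epsilon)\,\mathbb E_{\mathcal D}u^2$. The same holds for $\nu'$, so $\mathbb E_{\mathcal D'}u^2\le2\mathbb E_{\mathcal D}u^2$. Since $(k^\star,k^\star)\in\mathcal N$, we have $\|ur\|_{k^\star}=O(\|u\|_2\,\sigma)$ under $\mathcal D$, and likewise for $ur'$ under $\mathcal D'$. Hölder's inequality now yields
$$(\mathbb E_{\mathcal D}u^2)^{1/2}=O(\epsilon^{1-1/k^\star})(\sigma+\sigma').$$

The fourth moment of $r'$ gives $\sigma'^2\le2\mathbb E_{\mathcal D}r'^2=2\sigma^2+2\mathbb E_{\mathcal D}u^2$. Hence $\sigma'=O(\sigma)$. So the regression vector of any member within $\epsilon$ of $\mathcal P$ achieves the bound.

*Lower bound.* Take a supporting line $\alpha a+\beta b\le1$ of $\mathcal N$ at $(k^\star,k^\star)$. Then $0\le\alpha,\beta\le1/4$ and $\alpha+\beta=1/k^\star$. Assume $\eta\le1$, and put $X=\epsilon^{-\alpha}$, $Y=\epsilon^{-\beta}$ and $p=\eta\epsilon/2$. The quantity $pX^aY^b$ is at most $\eta/2$ for admissible $(a,b)$, and is $o(1)$ for interior $(a,b)$.

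Let $\mathcal B$ be uniform on $[-X,X]\times[-Y,Y]$, and set
$$\mathcal P=(1-p)N(0,I_2)+\psi+p\mathcal B.$$
Here $\psi$ is a signed measure on $[-1,1]^2$ that restores the interior moments to their Gaussian values. Monomials are linearly independent on the square. So $\psi$ can be given a polynomial density of size $o(1)$ that is even in each variable. The first two terms then form a nonnegative measure.

Let $\Delta=\eta'pXY$ for a small constant $\eta'$, and let $r=y-\Delta x$. We claim that for admissible $(a,b)$,
$$\mathbb E_{\mathcal P}[x^ar^b]-\mathbb E_{\mathcal P}[x^ay^b]=O(\eta'pX^aY^b).\tag{6}$$
For the part $p\mathcal B$, this holds because $\Delta X/Y=\eta'pX^2\le\eta'\sqrt\epsilon$. For the remaining part there are three cases.

- If $a,b\ge1$, it contributes $O(\Delta)$.
- If $a=0$ and $b\ge2$, symmetry removes the linear term, and it contributes $O(\Delta^2)=O(\eta'pY^2)$.
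- Otherwise it contributes $0$.

Now multiply the density of $\mathcal B$ by $1+\varphi(x/X,y/Y)$, where $\varphi$ is a combination of admissible monomials chosen to cancel every difference in (6). After rescaling, the matrix of this linear system is within $o(1)$ of the Gram matrix of those monomials on the square. So $|\varphi|=O(\eta')\le1$.

The resulting distribution is within $\epsilon$ of $\mathcal P$. It has regression coefficient $\Delta$ and $\Sigma=\sigma=1$, and it lies in $\mathcal M_1$ by roominess. Its reflection $x\mapsto-x$ has coefficient $-\Delta$ and the same other properties. Hence $\mathfrak R(\epsilon)\ge\Delta^2=\Omega(\epsilon^{2-2/k^\star})$. ∎

**Proposition 6.3.** *The thresholds in the table are correct, and $\mathfrak R(\epsilon^*)=\infty$ in each row.*

*Proof.* The Gaussian case is immediate. For the others, put $p=C^{-k/(k-2)}$. Hölder's inequality gives $\epsilon^*\ge p/2$.

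Let $x=\pm p^{-1/2}$ with probability $p/2$ each, and $x=0$ otherwise. Let $r$ be an independent sign. Then $\mathbb Ex^{2j}=p^{1-j}\le C^j$ for $2j\le k$. Bonami's two-point inequality and Minkowski's inequality give
$$\mathbb E(vx+cr)^{2j}\le\mathbb E\big(v^2x^2+(2j-1)c^2\big)^j\le C^j(v^2+c^2)^j.$$
So the law of $(x,\theta x+r)$ lies in $\mathcal H$ and $\mathcal H^{\rm quad}$ for every $\theta$.

For $\mathcal H^{\rm ncm}$, change $r$ so that it is $0$ when $x\ne0$, and is a uniform choice of $\pm(1-p)^{-1/2}$ when $x=0$. All mixed moments then vanish. Also $\mathbb E(vx+cr)^{2j}\le C^j(v^{2j}+c^{2j})$, because $1-p\ge p$.

In both cases $\epsilon^*\le p/2$. The distributions with coefficients $\pm\theta$ agree on $\{x=0\}$, so both are within $p/2$ of their average. Let $\theta\to\infty$. ∎

### 6.3 The Gaussian Model

**Theorem 6.4.** *In the Gaussian model, let $\omega(\epsilon)$ be the supremum of $\mathrm{ex}_{\mathcal D}(\Theta^*_{\mathcal D'})$ over pairs with $d_{\rm TV}(\mathcal D,\mathcal D')\le2\epsilon$. As $\epsilon\to0$,*
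$$\omega(\epsilon)=(4\pi^2+o(1))\epsilon^2,\qquad\big(\tfrac43\pi^2-o(1)\big)\epsilon^2\le\mathfrak R(\epsilon)\le(2\pi^2+o(1))\epsilon^2.$$

*Proof.* By invariance, take $\mathcal D=N(0,I)$ and $\Theta^*_{\mathcal D'}=\Delta e_1$. One-dimensional projections show that the covariance of $\mathcal D'$ is $I+O(\epsilon)$ in operator norm. On the $(x_1,y)$ plane, the density ratio is $1+\Delta x_1y$, plus a function even in $x_1$, plus an $L_1$ error $O(\epsilon^2)$. Taking the odd part gives
$$d_{\rm TV}(\mathcal D,\mathcal D')\ge\tfrac12|\Delta|\,\mathbb E|x_1y|-O(\epsilon^2)=|\Delta|/\pi-O(\epsilon^2).$$
This is tight when only the regression vector changes, which determines $\omega$. Members within $\epsilon$ of a common $\mathcal P$ have covariances that agree up to a factor $1+O(\epsilon)$. So Jung's theorem gives $\mathfrak R\le(\frac12+o(1))\omega$.

For the lower bound, take three regression vectors that form a centered equilateral triangle of side $\Delta$, with $\Sigma=I_2$ and $\sigma=1$. Let $f_1,f_2,f_3$ be the densities and $f$ their pointwise median. For $i\ne j$ we have $|f_i-f_j|=|f_i-f|+|f-f_j|$. Hence
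$$\tfrac12\|f-f_j\|_1=\Delta/(2\pi)+O(\Delta^2).$$
The first-order term of $f$ is odd in $y$, so $\int f=1+O(\Delta^2)$. After normalization, $f$ is within $\epsilon$ of all three distributions for some $\Delta=(2\pi-o(1))\epsilon$. Every $t$ has squared distance at least $\Delta^2/3$ from some vertex. ∎

## References

- [BP21] A. Bakshi and A. Prasad. Robust linear regression: optimal rates in polynomial time. STOC 2021.
- [CSS24] H. Chen, D. N. Sridharan and D. Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. arXiv:2411.14305.
- [DHPT24] I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.
- [DKS19] I. Diakonikolas, W. Kong and A. Stewart. Efficient algorithms and lower bounds for robust linear regression. SODA 2019.
- [DL88] D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. Ann. Statist., 1988.
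- [GHP24] S. Gupta, S. Hopkins and E. Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. arXiv:2311.13010.
- [HL18] S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
- [HT26] S. Hopkins and S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.
- [KKK19] S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. NeurIPS 2019.
- [KKM18] A. Klivans, P. Kothari and R. Meka. Efficient algorithms for outlier-robust regression. COLT 2018.
- [KMV23] I. Klep, V. Magron and J. Volčič. Sums of squares certificates for polynomial moment inequalities. Preprint, 2023.
- [KMZ22] P. Kothari, P. Manohar and B. Zhang. Polynomial-time sum-of-squares can robustly estimate mean and covariance of Gaussians optimally. ALT 2022.
- [KSS18] P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
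- [KSTV26] A. Klivans, K. Stavropoulos, S. Tikhonov and A. Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655.
- [MYZ89] R. D. Martin, V. Yohai and R. Zamar. Min-max bias robust regression. Ann. Statist., 1989.
- [PR08] C. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. J. ACM, 2008.
- [Put93] M. Putinar. Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J., 1993.
- [Rag08] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.
- [RY20] P. Raghavendra and M. Yau. List decodable learning via sum of squares. SODA 2020.
- [Sto26] A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.
- [Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.
- [ZJS20] B. Zhu, J. Jiao and J. Steinhardt. Robust estimation via generalized quasi-gradients. Preprint, 2020.

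## Appendix A. Proof of Lemma 5.2

Fix $\epsilon'\in(\epsilon,\epsilon^*)$ and assume $4\gamma_0\le\epsilon'-\epsilon$. For variables $v\in\mathbb R^{d+1}$ and Boolean $w$, put
$$X=v^\top Sv,\qquad Y=\frac1n\sum_iw_i\langle v,z_i\rangle^2.$$

**Lemma A.1.** *There are $\alpha>0$ and an even integer $h$, depending only on $\mathcal M$ and $\epsilon'$, with the following property. If the sample is good enough, then every degree-$4h$ pseudo-expectation that satisfies $\sum_iw_i\ge(1-\epsilon')n$ has $\mu(Y^h)\ge\alpha^h\mu(X^h)$.*

*Proof.* The claim is invariant under our coordinate changes. So assume $S=I$ and $y=r$, and write $v=(\tau,v_0)$.

*Step 1: the sphere.* Let $\mu'$ be a pseudo-expectation of large constant degree that satisfies the constraint on $w$ and the equation $X=1$. We show that $\mu'(Y)\ge\alpha$.

Take $N=1$. Consider a number $v_0$ and functionals $Q,L$ on $\mathcal V$, subject to these axioms:

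- $L$ and $Q-L$ are positive, and $L(1)\ge1-2\epsilon'$;
- $Q$ satisfies the model inequalities, and $Q(ur)=0$;
- $Q(1)=Q(r^2)=Q(u^2)+v_0^2=1$;
- $|v_0|\le1$, and $|Q(f)|,|L(f)|\le C_f$ for monomials $f$, with $C_f$ from Lemma 4.2 for $B_1=1$.

At any solution, Fact 3.1 gives measures $\nu$ for $L$ and $\nu'$ for $Q-L$. Then
$$F:=L(u^2)+2v_0L(ur)+v_0^2L(r^2)=\int(u+v_0r)^2\,d\nu.$$
Suppose $F=0$. Then $u+v_0r$ is nonzero with probability at most $2\epsilon'$ under $\nu+\nu'$. If $Q(u^2)>0$, this distribution lies in $\mathcal M_1$ by Lemma 3.2. If $Q(u^2)=0$, then $v_0=\pm1$ and the law of $r$ lies in $\mathcal M_0$. Both cases contradict $\epsilon'<\epsilon^*$.

By compactness, $F>\alpha$ on the solution set for some $\alpha>0$. Apply Lemma 3.3 to $F-\alpha$, and substitute
$$Q(f)=\mathbb E_{\mathcal D}f[z],\qquad L(f)=\frac1n\sum_iw_iw_i^*f[z_i].$$
By Lemma 4.1, Lemma 4.2 and (2), each axiom $g$ that occurs satisfies $g+\gamma\ge_{\mu'}0$. Thus $\mu'(F)\ge\alpha$. Finally, $Y-F=\frac1n\sum_iw_i(1-w_i^*)\langle v,z_i\rangle^2$ is a sum of squares.

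*Step 2: homogenization.* Let $h$ be an even degree that is large enough for Step 1. We may assume $\mu(X^h)>0$. For a monomial $q$ of total degree at most $h$ and degree $j$ in $v$, define
$$\mu'(q)=\begin{cases}\mu(qX^{h-j/2})/\mu(X^h)&\text{if }j\text{ is even},\\0&\text{if }j\text{ is odd}.\end{cases}$$

Given a polynomial $q$ of degree at most $h/2$, split it into its even and odd parts in $v$. Use powers of $X$ to make these parts homogeneous in $v$, of degrees $h$ and $h-1$ respectively, and call the results $q_0$ and $q_1$. For $g=1$ or $g=\sum_iw_i-(1-\epsilon')n$, whenever the degrees permit,
$$\mu(X^h)\,\mu'(q^2g)=\mu(q_0^2g)+\mu(Xq_1^2g)\ge0.$$
So $\mu'$ is as in Step 1. Therefore $\mu(YX^{h-1})\ge\alpha\,\mu(X^h)$.

The binary form $a^h-hab^{h-1}+(h-1)b^h$ is nonnegative, and hence a sum of squares. Substituting $a=Y$ and $b=\alpha X$ and applying $\mu$ proves the lemma. ∎

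*Proof of Lemma 5.2.* First replace every point with $\|z_i\|^2>\kappa(d+1)/\gamma_0$ by $0$. All such points have $w_i^*=0$.

Put $S_\omega=\frac1n\sum_i\omega_iz_iz_i^\top$. We seek $\omega\in[0,1]^n$ with $\sum_i\omega_i\ge\lceil(1-\epsilon')n\rceil$ such that
$$\mu\big((v^\top S_\omega v)^h\big)\le(2/\alpha)^h\mu(Y^h)+\kappa^{-h}\tag{7}$$
for every $\mu$ as in Lemma A.1 that also satisfies $\|v\|^2\le1$.

The left side of (7) is convex in $\omega$, because each second directional derivative is $\mu$ applied to a square. Maximizing the violation over $\mu$ is a bounded semidefinite program, and this gives a separation oracle.

By (2) and Lemma A.1, the vector $w^*$ satisfies (7) even without the last term. It also has slack in the constraint on $\sum_i\omega_i$. So the feasible set contains a ball of radius $(n\kappa)^{-O(1)}$. The ellipsoid method therefore finds a feasible $\omega$ in time $(n\log\kappa)^{O(1)}$.

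Apply (7) to evaluation at $(v,w^*)$, for a unit vector $v$. With (2) and $S\succeq I/\kappa$, this gives $S_\omega\preceq(1+4/\alpha)S$.

Conversely, $\omega$ is a convex combination of Boolean vectors of weight at least $(1-\epsilon')n$. Lemma A.1, applied to point evaluations, gives $S_\omega\succeq\alpha S$.

Take $\hat S=S_\omega/\alpha$ and $B=\max\{2,(1+4/\alpha)/\alpha\}$. ∎
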